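# RANDOM MATRIX ASYMPTOTICS OF INNER PRODUCT KERNEL SPECTRAL CLUSTERING WITH STRONG SIGNALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For Gaussian mixtures whose dimension $p$ is proportional to the sample size $n$, the spiked equivalent of the inner product kernel Laplacian requires bounded covariances and bounded differences between means. We remove both restrictions, for $C^3$ kernels with polynomially bounded derivatives and normalized degrees bounded below. We obtain an operator norm equivalent of the Laplacian and a deterministic equivalent of its resolvent, the latter for uncentered data. Both apply to every mixture of a fixed number of Gaussians with $\mathbb E\|x\|^2=O(p)$, conditionally on the projection of the data on a subspace of dimension $o(p)$. We then solve a two-class model with a nuisance factor of energy proportional to $p$, uniform on a sphere of $\mathbb R^r$. When the means are equal, a suitable smooth kernel detects arbitrarily small covariance differences through an isolated eigenvector if and only if $r\le5$ or $\lim n/p>r$. Otherwise there is a positive threshold, which we determine.

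***Index Terms***— Spectral clustering, inner product kernels, strong factors, deterministic equivalents, phase transitions.

## I. INTRODUCTION

Spectral clustering groups unlabeled vectors $x_1,\dots,x_n\in\mathbb R^p$ using a few eigenvectors of $L=D^{-1/2}KD^{-1/2}$, where $K$ is a matrix of similarities and $D=\operatorname{diag}(K1_n)$ [1]. For fixed $p$, these eigenvectors converge to eigenfunctions of an integral operator [2].

When $p$ and $n$ are comparable, El Karoui [3] showed that smooth kernel matrices are close to linear ones. Couillet and Benaych-Georges [4] developed this into a theory of clustering with distance kernels. Tiomoko Ali, Kammoun and Couillet [5] treated $K_{ij}=f(x_i^Tx_j/p)$. They gave a spiked equivalent of $nL$, located its isolated eigenvalues, and found that tuning $f$ can suppress the phase transition for classes that differ in covariance. Later work covers concentrated data [6], the case $f'(0)=0$ [7], polynomial sample sizes [8, 9], and conjugate kernels with moderately growing signals [10].

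In [5], every off-diagonal inner product $x_i^Tx_j/p$ tends to zero. This fails as soon as one direction carries a fixed share of the energy. For such strong signals, the results of [11, 12] approximate $K/n$, so they do not resolve the eigenvalues of order one, where weak class information lies. The closest work is that of Ding and Wu [13] on distance kernels. They obtain a Marchenko–Pastur bulk for a spike of size $p^\alpha$, $\alpha<1$. For $\alpha=1$ and the Gaussian kernel, they approximate $K$ with an error of order about $\sqrt n$. They also introduce a Hadamard product of the noiseless kernel with the noise Gram matrix to approximate the Stieltjes transform [13, Remark 2.8], which anticipates the form of our equivalent.

Here we reach a vanishing error with strong signals present. Theorem 1 gives an operator norm equivalent with an explicit rate, and contains [5, Theorem 1]. Theorem 2 gives a deterministic equivalent of the resolvent. Each sample may have its own mean and covariance. Theorems 3 and 4 solve a model with a spherical nuisance factor, and show that it can restore the phase transition for all smooth kernels at once.

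*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, $\circ$ is the Hadamard product, and $f[B]=\{f(B_{ij})\}$. We set $\operatorname{Im}B=(B-B^*)/2\mathrm i$. We write $a\prec b$, or $a=O_\prec(b)$, if $(\mathbb E\|a\|^q)^{1/q}\le C_{q,\varepsilon}p^\varepsilon b$ for all $q\ge1$ and $\varepsilon>0$, uniformly in all indices. This relation is stable under products and under maxima over polynomially many indices. It implies $\|a\|=O(p^\varepsilon b)$ almost surely. Samples for different $n$ are taken independent.

## II. MODEL AND MAIN RESULTS

Let $\Pi$ be an orthogonal projector of $\mathbb R^p$, and let
$$x_i=\sqrt p\,z_i+\mu_i+\sqrt p\,w_i,\qquad w_i\sim\mathcal N(0,p^{-1}C_i)\ \text{ independent}.$$
The *strong components* $z_i\in\ker\Pi$ are deterministic, or conditioned upon. The means $\mu_i$ and the ranges of the $C_i$ lie in the range of $\Pi$. Put $M=[\mu_1,\dots,\mu_n]$.

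**Assumption 1** (Growth rate). *As $n\to\infty$, $p/n\to c_0\in(0,\infty)$. For some $\lambda=\lambda_n\in[1,p^{1/3}]$,*
$$\mathbb E\|x_i\|^2\prec p,\qquad \|C_i\|\prec\lambda,\qquad \|M\|^2\prec\lambda p .$$

The setting of [5] has $z_i=0$, $\lambda=1$ and a fixed number of classes. The strong components let us drop its bounds on the means and covariances.

**Proposition 1.** *Let the $x_i$ be independent, each with one of the laws $\mathcal N(m_a,\Sigma_a)$, $a\le k$, where $k$ is fixed and $\|m_a\|^2+\operatorname{tr}\Sigma_a=O(p)$. For $\lambda\in[1,p^{1/3}]$, let $\ker\Pi$ be spanned by the $m_a$ and by the eigenvectors of the $\Sigma_a$ with eigenvalue above $\lambda$. Then $\dim\ker\Pi=O(p/\lambda)$. Conditionally on $z_i=(I-\Pi)x_i/\sqrt p$, Assumption 1 holds almost surely.*

Define
$$G=\{x_i^Tx_j/p\},\quad K=f[G],\quad \Gamma=\mathbb EG,\quad V=\{\operatorname{Var}G_{ij}\},\quad d_i=\frac1n\sum_jf(\Gamma_{ij}).$$
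Explicitly,
$$\Gamma_{ij}=z_i^Tz_j+\frac{\mu_i^T\mu_j+1_{i=j}\operatorname{tr}C_i}{p},\qquad V_{ij}=(1+1_{i=j})\,\frac{\operatorname{tr}C_iC_j+\mu_i^TC_j\mu_i+\mu_j^TC_i\mu_j}{p^2}.$$

**Assumption 2** (On the kernel function). *$f\in C^3(\mathbb R)$, $f'''$ grows at most polynomially, and $\min_id_i\ge d_{\min}$ for large $n$ and some constant $d_{\min}>0$.*

The last condition holds whenever $\inf f>0$. As in [5], we remove the trivial eigenvector of $L$ and rescale:
$$L'(K)=n\Big(D^{-1/2}KD^{-1/2}-\frac{D^{1/2}1_n1_n^TD^{1/2}}{1_n^TD1_n}\Big),\qquad D=\operatorname{diag}(K1_n).$$

**Theorem 1.** *Under Assumptions 1 and 2, set*
$$A=f'[\Gamma],\qquad \bar K=f[\Gamma]+\tfrac12f''[\Gamma]\circ V,\qquad \hat K=\bar K+A\circ(G-\Gamma).$$
*For every $\varepsilon>0$, almost surely,*
$$\|K-\hat K\|+\|L'(K)-L'(\hat K)\|=O\big(p^{\varepsilon}\sqrt{\lambda^3/p}\,\big).$$
*The same holds if $G,\Gamma,V$ and the $d_i$ are formed from the centered data $x_i-\frac1n\sum_jx_j$.*

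The error vanishes for $\lambda=p^a$ with $a<1/3$. Section IV-B shows that the rate for $K$ is attained in mean square, up to $p^\varepsilon$. It also shows that $L'(\hat K)$ reduces to the spiked matrix of [5] under the assumptions of that paper.

In general $A$ is not constant, so the noise term is a masked Gram matrix. Random masks were studied in [14, 15]; here we need an arbitrary deterministic one. From now on the data are not empirically centered.

Let $\mathcal A=p^{-1}A\otimes I_p$. Let $\mathcal N\in\mathbb R^{np\times n}$ have $(i,j)$ block $p^{-1}A_{ij}\mu_j$. Subscripts on matrices with $np$ rows or columns refer to blocks. With $\bar D=\operatorname{diag}(d_i)$, $\zeta\in\mathbb C^+$ and $g,s\in\mathbb C^n$, define
$$\mathcal C=\bigoplus_ig_iC_i,\qquad T=\mathcal C(I+\mathcal A\mathcal C)^{-1},$$
$$R=\big(\bar K-\zeta\bar D-\operatorname{diag}(s)-\mathcal N^TT\mathcal N\big)^{-1},$$
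$$\Xi=\mathcal AT\mathcal A+(I-\mathcal AT)\,\mathcal NR\,\mathcal N^T(I-T\mathcal A).$$

**Theorem 2** (Resolvent and isolated eigenvalues). *Let Assumptions 1 and 2 hold with $\lambda=1$. For each $\zeta\in\mathbb C^+$, the system*
$$g_i=R_{ii},\qquad s_i=\operatorname{tr}C_i\Xi_{ii},\qquad i=1,\dots,n,\tag{1}$$
*has a unique solution with $\operatorname{Im}g_i>0$ and $\operatorname{Im}s_i\ge0$. Let $\bar Q(\zeta)=\bar D^{1/2}R\bar D^{1/2}$ at this solution.*

1. *For deterministic unit vectors $u,v$ and every $\varepsilon>0$, almost surely*
$$u^T\big[(nL-\zeta)^{-1}-\bar Q(\zeta)\big]v=O(p^{\varepsilon-1/2}).$$
*The normalized trace of the difference obeys the same bound.*

2. *Let $U$ be deterministic with a fixed number of orthonormal columns, and suppose that $U^T\bar Q(\zeta)U$ converges for all $\zeta\in\mathbb C^+$. The limit is the Stieltjes transform of a matrix measure $\nu$. Almost surely, for each $\rho\in\mathbb R$,*
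$$\lim_{\varepsilon\downarrow0}\limsup_n\big\|U^T1_{[\rho-\varepsilon,\rho+\varepsilon]}(nL)\,U-\nu(\{\rho\})\big\|=0 .$$
*In particular, at least $\operatorname{rank}\nu(\{\rho\})$ eigenvalues of $nL$ tend to $\rho$.*

Since $\prec$ absorbs logarithms, Theorem 2 covers every mixture of Proposition 1, on taking $\lambda=\log p$ there. When $U$ contains the normalized class indicators, the atoms of $\nu$ give both the positions of the informative eigenvalues and the alignments of their eigenspaces.

## III. SPECIAL CASE

Let $\ker\Pi$ have fixed dimension $r\ge2$. Let the $z_i$ be independent and uniform on its sphere of radius $\sqrt\kappa>0$. Let the labels $\ell_i$ be independent uniform signs, independent of the $z_i$, and set
$$\mu_i=\ell_i\mu,\qquad C_i=\Pi+\ell_i\sqrt t\,E .$$
Here $\delta=\|\mu\|^2\ge0$ and $t\in[0,1]$ are fixed, and $E$ is symmetric with $E^2=\Pi$ and $|\operatorname{tr}E|\le1$. Thus the two covariances satisfy $p^{-1}\operatorname{tr}(C_+-C_-)^2\to4t$, and the strong component says nothing about the labels.

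Put $\xi=z_1^Tz_2/\kappa$. In this section, a *kernel* is a fixed $C^\infty$ function with $f'''$ of polynomial growth and $d=\mathbb Ef(\kappa\xi)>0$. We study
$$\mathcal L=d\,nL-\big(f(\kappa+1)-f(\kappa)\big)I_n .$$

Let $N_m$ be the dimension of the space of spherical harmonics of degree $m$. Let $P_m$ be the corresponding Gegenbauer polynomial, with $P_m(1)=1$. By the Funk–Hecke formula [16], the integral operators with kernels $f'(z^Tz')$ and $f''(z^Tz')$ act on this space as the scalars
$$\alpha_m=\mathbb E[f'(\kappa\xi)P_m(\xi)],\qquad \beta_m=\mathbb E[f''(\kappa\xi)P_m(\xi)].$$
Omitting fractions with zero numerator, define
$$H(\omega)=\frac\omega{c_0}+\sum_m\frac{N_m\alpha_m^2}{\omega-\alpha_m},\qquad \chi(\omega)=c_0\sum_m\frac{N_m\alpha_m^2}{|\omega-\alpha_m|^2},$$
$$\psi_m(\omega)=\omega-\frac{t\beta_m}2-\delta\alpha_m-\frac{\delta\alpha_m^2}{\omega-\alpha_m}.$$

**Theorem 3.** *For $x\in\mathbb C^+$, the equation $H(\omega)=x$ has a unique solution $\omega(x)\in\mathbb C^+$. In the above model, the following hold almost surely.*

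1. *The eigenvalue distribution of $\mathcal L$ converges weakly to the law with Stieltjes transform $-c_0/\omega(x)$, called the bulk.*
2. *Let $\varphi$ be a spherical harmonic of degree $m$ with $\mathbb E\varphi(z_1)^2=1$. The spectral measure of $\mathcal L$ at the vector $n^{-1/2}(\ell_i\varphi(z_i))_i$ converges weakly to the law with Stieltjes transform $-c_0/\psi_m(\omega(x))$.*
3. *The atoms of this law are exactly the points $\rho=H(\omega_0)$ with $\omega_0\in\mathbb R$, $\psi_m(\omega_0)=0$ and $\chi(\omega_0)<1$. The mass at $\rho$ is $(1-\chi(\omega_0))/\psi_m'(\omega_0)$. If $\omega_0\ne0$, then $\rho$ lies outside the support of the bulk.*

The label vector $\ell$ corresponds to $m=0$. For equal covariances, $\delta>0$ and $\alpha_0\neq0$, the nonzero root is $\omega_0=(1+\delta)\alpha_0$. It gives an atom exactly when
$$\frac{c_0}{\delta^2}+c_0\sum_{m\ge1}\frac{N_m\alpha_m^2}{((1+\delta)\alpha_0-\alpha_m)^2}<1 .$$
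Any nonlinearity of $f$ on $[-\kappa,\kappa]$ makes this stricter than the classical condition $\delta^2>c_0$. In the regime of [5], by contrast, the kernel has no effect when the covariances are equal.

We now turn to equal means. Say that $f$ *detects the classes* if, almost surely, $\mathcal L$ has unit eigenvectors $\hat u$ whose eigenvalues stay away from the support of the bulk, and such that $\liminf|\hat u^T\ell|/\sqrt n>0$.

**Theorem 4** (Phase transition over all kernels). *Let $\delta=0$ and $t\in(0,1]$.*

1. *If $r\le5$, some polynomial kernel detects the classes.*
2. *If $c_0r<1$, then $f(x)=1+x^2$ detects the classes for $t<2\kappa(1-\sqrt{c_0r})/r$.*
3. *If $r\ge6$ and $c_0r\ge1$, let $t_*=2\kappa/S$, where*
$$S=\sup\Big\{\sum_{m\ \mathrm{odd}}\frac{(2m+r-2)\,v_m}{1+v_m}\ :\ v_m\ge0,\ \ c_0\sum_{m\ \mathrm{odd}}N_mv_m^2<1\Big\}.$$
*Then*
$$t_*\ge2\kappa\sqrt{\frac{c_0(r-5)}{(r-2)(r-3)}}>0 .$$
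*For $t>t_*$, some polynomial kernel detects the classes. For $t\le t_*$, no kernel does. If $t\le t_*$ and $f$ is not affine on $[-\kappa,\kappa]$, then $|\hat u^T\ell|/\sqrt n\to0$ almost surely, uniformly over all unit eigenvectors $\hat u$ of $L$.*

The threshold is proportional to $\kappa$, in agreement with its absence in [5]. It concerns the eigenvectors of $L$, and does not restrict methods that first remove the strong component.

## IV. PROOFS

Write $W=[w_1,\dots,w_n]$ and $Y=[y_1,\dots,y_n]=M/\sqrt p+W$. Then $\Delta:=G-\Gamma=Y^TY-\mathbb EY^TY$.

We use two standard Gaussian estimates. The first is the Maurey–Pisier inequality [17]. If $Y$ is Gaussian, $W'$ is an independent copy of $Y-\mathbb EY$, and $F$ is a $C^1$ matrix-valued map with polynomially bounded derivative, then
$$\mathbb E\|F(Y)-\mathbb EF(Y)\|^q\le(\pi/2)^q\,\mathbb E\|\mathrm dF(Y)[W']\|^q,\qquad q\ge1.\tag{2}$$
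The second follows from a union bound over nets of the unit spheres. For a centered Gaussian matrix $N$ with both dimensions $O(p)$,
$$(\mathbb E\|N\|^q)^{1/q}\le C_q\sqrt p\,\sup_{\|u\|=\|v\|=1}\operatorname{Var}(u^TNv)^{1/2}.\tag{3}$$

### A. Proof of Proposition 1

Each $\Sigma_a$ has at most $\operatorname{tr}\Sigma_a/\lambda$ eigenvalues above $\lambda$, which gives the dimension bound. Given $z_i$, the vector $\Pi x_i$ is Gaussian, with some mean $\mu_i$ and covariance $C_i$. The $\mu_i$ are independent centered Gaussian vectors. If $x_i$ is in class $a$, then
$$\operatorname{Cov}(\mu_i)+C_i=\Pi\Sigma_a\Pi\preceq\lambda I .$$
Hence $\|C_i\|\le\lambda$ and $\operatorname{tr}C_i=O(p)$, and (3) gives $\|M\|^2\prec\lambda p$. Gaussian moment bounds give $p\|z_i\|^2+\|\mu_i\|^2\prec p$. By Borel–Cantelli, these bounds hold up to $p^\varepsilon$ for almost every realization of the $z_i$. ∎

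### B. Proof of Theorem 1

**Lemma 1.** *Let $K_1,K_2$ be symmetric, with entries bounded by $\beta\ge1$ in absolute value and row sums at least $n/\beta$. Then $\|L'(K_1)-L'(K_2)\|\le C\beta^C\|K_1-K_2\|$ for an absolute constant $C$.*

*Proof.* Let $a=K_11_n/n$ and $b=K_21_n/n$, with averages $\bar a$ and $\bar b$. Their entries lie in $[1/\beta,\beta]$, and
$$\|a-b\|\le\|K_1-K_2\|/\sqrt n,\qquad|\bar a-\bar b|\le\|K_1-K_2\|/n .$$
We have
$$L'(K_1)=\operatorname{diag}(a)^{-1/2}K_1\operatorname{diag}(a)^{-1/2}-\sqrt a\sqrt a^{\,T}/\bar a .\tag{4}$$
Replace the factors one at a time. The claim follows from $\|\operatorname{diag}(u)K_j\|\le\beta\sqrt n\|u\|$, from $\|\sqrt a\|,\|\sqrt b\|\le\sqrt{\beta n}$, and from the Lipschitz bounds for $x^{\pm1/2}$ and $x^{-1}$ on $[1/\beta,\beta]$. ∎

We use only the following facts, all of which survive centering. The matrix $Y$ is Gaussian, the covariance of $\operatorname{vec}Y$ has norm $\prec\lambda/p$, $\|\mathbb EY\|^2\prec\lambda$, and $\|y_i\|,\|z_i\|\prec1$. They imply $\Gamma_{ij}\prec1$. By (3), $\|Y\|\prec\sqrt\lambda$. By (2), $\Delta_{ij}\prec\sqrt{\lambda/p}$.

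Let $F(Y)=f[G]-f[\Gamma]-A\circ\Delta$, so that
$$K-\hat K=(F-\mathbb EF)+\big(\mathbb EF-\tfrac12f''[\Gamma]\circ V\big).$$
By Taylor's formula, the entries of the second term are $O_\prec((\lambda/p)^{3/2})$. Its norm is therefore $O_\prec(\sqrt{\lambda^3/p})$.

For the first term, put $B=f'[G]-A$. Then $\max|B_{ij}|\prec\sqrt{\lambda/p}$ and
$$\mathrm dF(Y)[W']=B\circ(Y^TW'+W'^TY).$$
For unit vectors $u,v$, with the Frobenius inner product,
$$u^T\big(B\circ(Y^TW')\big)v=\langle W',Y(B\circ uv^T)\rangle,\qquad\|Y(B\circ uv^T)\|_F\le\|Y\|\max|B_{ij}| .$$
Apply (3) conditionally on $Y$, and then (2). This gives
$$\|F-\mathbb EF\|\prec\sqrt p\cdot\sqrt{\lambda/p}\cdot\sqrt\lambda\cdot\sqrt{\lambda/p}=\sqrt{\lambda^3/p}.$$

Finally, the entries of $K$ and $\hat K$ equal $f(\Gamma_{ij})+O_\prec(\sqrt{\lambda/p})$. So for every $\varepsilon>0$, Lemma 1 applies almost surely for large $n$ with $\beta=p^\varepsilon$. ∎

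*Sharpness.* Take $f(x)=1+x^2$ and $z_i=\mu_i=0$. Let every $C_i$ equal $\lambda$ times the same projector of rank $\lfloor p/\lambda\rfloor$. Then $K-\hat K=\Delta\circ\Delta-V$. Its first row sum $S_1$ satisfies
$$\mathbb E[S_1\mid w_1]=(n-1)\tfrac\lambda p\Delta_{11}+\Delta_{11}^2-V_{11},\qquad V_{11}\sim2\lambda/p .$$
Since $\mathbb E\Delta_{11}^4=O(\lambda^2/p^2)$, we get $\mathbb E\|K-\hat K\|^2\ge\mathbb ES_1^2\ge c\lambda^3/p$ for some $c>0$.

*Reduction to [5, Theorem 1].* In that setting the data are centered and $\Gamma_{ii}\to\tau>0$. For $i\ne j$, we have $\Gamma_{ij}=O(1/p)$ and $V_{ij}=p^{-2}\operatorname{tr}C_iC_j+O(p^{-3/2})$. Hence $\hat K=f(0)1_n1_n^T+N+o(1)$ in norm, where
$$N=f'(0)G+\frac{f''(0)}{2p^2}\{\operatorname{tr}C_iC_j\}+\big(f(\tau)-f(0)-\tau f'(0)\big)I_n$$
has bounded norm. Expand (4) to first order in $N1_n/n$, whose norm is $O(n^{-1/2})$. With $P=I_n-1_n1_n^T/n$, this gives $L'(\hat K)=PNP/f(0)+o(1)$, which is the equivalent of [5].

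If $f$ is only $C^3$ near $0$ and continuous at $\tau$, first replace it by a compactly supported $C^3$ function that agrees with it near $0$ and at $\tau$. This changes $K$ by $o(1)$ in norm, and Lemma 1 applies.

### C. Proof of Theorem 2

System (1) is a masked analogue of the systems in [18, 19]. We prove that it is stable, and then that suitable expectations nearly solve it. The use of the Earle–Hamilton theorem for such equations comes from [20]. The integration by parts method is that of [21].

Write $\mathcal A_{i\cdot}$ and $\mathcal N_{i\cdot}$ for block rows. We have
$$\|\mathcal A\|,\ \|\mathcal N\|\prec1,\qquad\|\mathcal A_{i\cdot}\|,\ \|\mathcal N_{i\cdot}\|\prec p^{-1/2}.\tag{5}$$
Indeed, $A_{ij}\prec1$ and $\mathcal N_{i\cdot}=p^{-1}M\operatorname{diag}(A_{i1},\dots,A_{in})$. Also $\mathcal N^T\mathcal N=p^{-2}A^2\circ M^TM$, whose norm is at most $p^{-2}\max_j(A^2)_{jj}\|M\|^2$ by Schur's inequality.

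Let $\eta=d_{\min}\operatorname{Im}\zeta$, and let $\mathbb D$ be the closed disc $\{g\in\mathbb C:\operatorname{Im}g\ge\eta|g|^2/2\}$. Write (1) as $(g,s)=\Phi(g,s)$.

**Lemma 2.** *System (1) has a unique solution $(g^*,s^*)$ with $\operatorname{Im}g^*_i>0$ and $\operatorname{Im}s^*_i\ge0$. If $g\in\mathbb D^n$, $\operatorname{Im}s_i\ge0$ and $\|s\|_\infty\prec1$, then*
$$\|R(g,s)-R(g^*,s^*)\|\prec\|(g,s)-\Phi(g,s)\|_\infty .$$
*If $A_{ij}$, $\|C_i\|$, $\|M\|^2/p$ and $s_i$ are bounded, the implicit factor is $O(1)$.*

*Proof.* Let $\mathcal C_0=\bigoplus_iC_i$. If all $\operatorname{Im}g_i>0$, then
$$T=\mathcal C_0^{1/2}\big(\operatorname{diag}(1/g_i)\otimes I_p+\mathcal C_0^{1/2}\mathcal A\,\mathcal C_0^{1/2}\big)^{-1}\mathcal C_0^{1/2},\qquad(I+\mathcal A\mathcal C)^{-1}=I-\mathcal AT .$$
Thus $T$ is symmetric and $\operatorname{Im}T\succeq0$. On $\mathbb D\setminus\{0\}$ we have $\operatorname{Im}(1/g)\le-\eta/2$. Hence $\|T\|\le2\max\|C_i\|/\eta$, and these properties extend by continuity to all of $\mathbb D^n$.

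By a Neumann series, there is $\varrho\le\min(1,\eta/8)$, with $1/\varrho\prec1$, such that $T$ is holomorphic on $\{\max_i\operatorname{dist}(g_i,\mathbb D)<\varrho\}$, with norm and Lipschitz constant $\prec1$.

Take $g$ in this set and $\operatorname{Im}s_i>-\eta/4$. After reducing $\varrho$ by a factor $\prec1$, we have $\operatorname{Im}R^{-1}\preceq-\eta/2$. Consequently $\|R\|\le2/\eta$ and $\operatorname{Im}R\succeq\frac\eta2R^*R$, so $R_{ii}\in\mathbb D\cap\mathbb C^+$. By (5), $\Phi$ is bounded by some $\sigma\prec1$, and $R$ and $\Phi$ have Lipschitz constants $\prec1$.

Next, $\operatorname{Im}\Xi\succeq0$ when $g\in\mathbb D^n$. To see this, let $B=\bar K-\zeta\bar D-\operatorname{diag}(s)$. For real $h$, put $q=R\mathcal N^T(I-T\mathcal A)h$ and $b=\mathcal Ah-\mathcal Nq$. Then $Bq=\mathcal N^T(h-Tb)$, and
$$h^T\Xi h=(\mathcal Ah)^*Tb+h^T\mathcal Nq=b^*Tb-q^*Bq+2\operatorname{Re}(h^T\mathcal Nq).$$
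The imaginary part is nonnegative because $\operatorname{Im}T\succeq0\succeq\operatorname{Im}B$.

Reducing $\varrho$ once more and using the Lipschitz bound, we find that $\Phi$ maps
$$\mathcal O=\{\operatorname{dist}(g_i,\mathbb D)<\varrho,\ \operatorname{Im}s_i>-\eta/4,\ |s_i|<\sigma+1\ \text{ for all }i\}$$
into the compact convex set
$$\mathcal O_0=\{g_i\in\mathbb D,\ \operatorname{Im}s_i\ge-\eta/8,\ |s_i|\le\sigma\ \text{ for all }i\}.$$
We take $\sigma$ large enough that $\mathcal O_0$ contains the pair in the statement. In the sup norm, $\mathcal O$ has diameter $\Theta\prec1$, and $\mathcal O_0$ is at distance at least $\varrho$ from its complement.

The Earle–Hamilton theorem [22] states that such a holomorphic map contracts the integrated Carathéodory metric of $\mathcal O$ by the factor $(1+\varrho/\Theta)^{-1}$. On $\mathcal O_0$, this metric lies between $\|\cdot\|_\infty/\Theta$ and $\|\cdot\|_\infty/\varrho$. So there is a unique fixed point, and on $\mathcal O_0$,
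$$\|(g,s)-(g^*,s^*)\|_\infty\le\frac\Theta\varrho\Big(1+\frac\Theta\varrho\Big)\|(g,s)-\Phi(g,s)\|_\infty .$$
The fixed point has the required signs by the preceding paragraphs. Conversely, any solution with these signs has $\operatorname{Im}R^{-1}\preceq-\eta$, so it lies in $\mathcal O_0$. ∎

Now let
$$Q=(\hat K-\zeta\bar D)^{-1},\qquad Y_i=Y\operatorname{diag}(A_{i1},\dots,A_{in}),\qquad\hat s_i=p^{-1}\operatorname{tr}C_iY_iQY_i^T .$$
Then $\|Q\|\le1/\eta$ and $\|Y_i\|\prec1$. Put $g_i=\mathbb EQ_{ii}\in\mathbb D$ and $s_i=\mathbb E\hat s_i$, so that $\operatorname{Im}s_i\ge0$ and $s_i\prec1$. Below, $T$, $R$ and $\Xi$ are evaluated at this pair.

For fixed vectors $u,v$,
$$\nabla_{y_j}(u^TQv)=-(Qu)_jY_jQv-(Qv)_jY_jQu .\tag{6}$$
For unit vectors, the gradients in $Y$ of $u^TQv$ and $u^TY_iQY_i^Tv$ thus have Frobenius norm $\prec1$. By (2),
$$u^T(Q-\mathbb EQ)v\prec p^{-1/2},\qquad\hat s_i-s_i\prec p^{-1/2}.\tag{7}$$

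*Step 1: a linear system.* Fix an index $l$ and deterministic vectors $u_0\in\mathbb R^n$, $h\in\mathbb R^p$ of norm at most one. Set $u=u_0+Y_l^Th$, $q=\mathbb EQu$ and $v_i=\mathbb EY_iQu$. Gaussian integration by parts and (6) give
$$\mathbb E[y_j(Qu)_j]=\frac{\mu_jq_j}{\sqrt p}+\frac{g_j}pC_j(A_{jl}h-v_j)+\frac{\theta_j}p,$$
where
$$\theta_j=-C_j\,\mathbb E\big[(Q_{jj}-g_j)Y_jQu+(Qu)_jY_jQe_j\big]$$
and $e_j$ is the $j$th basis vector. By (7), $\sum_j\|\theta_j\|^2\prec1$.

Multiply by $A_{ij}$ and sum over $j$. The stacked vector $v\in\mathbb C^{np}$ satisfies
$$(I+\mathcal A\mathcal C)v=\sqrt p\,\mathcal Nq+p\,\mathcal A\mathcal C\mathcal A_{\cdot l}h+\mathcal A\theta .$$
Therefore, with $\theta'=(I-T\mathcal A)\theta$,
$$v=\sqrt p\,(I-\mathcal AT)\mathcal Nq+p\,(\mathcal AT\mathcal A)_{\cdot l}h+\mathcal A\theta',\qquad\|\theta'\|\prec1.\tag{8}$$

*Step 2: the equation for $g$.* Take $h=0$. The $i$th entry of $(A\circ Y^TY)Qu$ is $y_i^TY_iQu$. Integration by parts in $y_i$ gives
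$$\mathbb E\,y_i^TY_iQu=\frac{\mu_i^Tv_i}{\sqrt p}+\mathbb E\Big[\Big(\frac{A_{ii}\operatorname{tr}C_i}p-\hat s_i\Big)(Qu)_i\Big]-\frac1p\mathbb E\big[(Y_iQu)^TC_iY_iQe_i\big].$$
As a vector indexed by $i$, the last term has norm $\prec p^{-1/2}$. By (7), replacing $\hat s_i$ by $s_i$ costs the same amount. By (8) and (5), the first term is the vector
$$\big(p^{-1}A\circ M^TM-\mathcal N^TT\mathcal N\big)q+p^{-1/2}\mathcal N^T\theta',$$
whose last part is again $O_\prec(p^{-1/2})$. Hence
$$\mathbb E[(A\circ\Delta)Qu]=-\big(\operatorname{diag}(s)+\mathcal N^TT\mathcal N\big)q+O_\prec(p^{-1/2}).$$
Insert this in $u=\mathbb E(\hat K-\zeta\bar D)Qu$ to get $u=R^{-1}q+O_\prec(p^{-1/2})$. The bound is uniform in $u$, so
$$\|\mathbb EQ-R\|\prec p^{-1/2}.\tag{9}$$
In particular, $g_i-R_{ii}\prec p^{-1/2}$.

*Step 3: the equation for $s$.* Let $J_l=\sqrt p\,[(I-\mathcal AT)\mathcal N]_{l\cdot}$, so that $\|J_l\|\prec1$ by (5). Block $l$ of (8) with $h=0$, together with (5) and (9), gives
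$$\mathbb EY_lQ=J_lR+O_\prec(p^{-1/2}).$$
Now take $u_0=0$ in (8), so that $q=(\mathbb EY_lQ)^Th$. Block $l$ gives, in operator norm,
$$\mathbb EY_lQY_l^T=J_lRJ_l^T+p(\mathcal AT\mathcal A)_{ll}+O_\prec(p^{-1/2})=p\,\Xi_{ll}+O_\prec(p^{-1/2}).$$
Thus $s_l-\operatorname{tr}C_l\Xi_{ll}\prec p^{-1/2}$.

*Conclusion.* Lemma 2, (7) and (9) yield $u^T(Q-R(g^*,s^*))v\prec p^{-1/2}$ for deterministic unit vectors. Moreover,
$$(nL-\zeta)^{-1}=(D/n)^{1/2}(K-\zeta D/n)^{-1}(D/n)^{1/2},$$
and both $\|K-\hat K\|$ and $\|D/n-\bar D\|$ are $O_\prec(p^{-1/2})$. The resolvent identity proves the first assertion, and the trace bound follows by averaging diagonal entries.

For the second assertion, the Stieltjes transforms converge almost surely on a countable dense subset of $\mathbb C^+$. The positive matrix measures $U^T1_{(\cdot)}(nL)U$ therefore converge vaguely to $\nu$, which gives the claim. ∎

### D. Proof of Theorem 3

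*The function $\omega$.* The argument here and in the last paragraph is modeled on Biane's analysis of free convolution [23]. The map
$$\omega\mapsto c_0x-c_0\sum_m\frac{N_m\alpha_m^2}{\omega-\alpha_m}$$
preserves the compact convex set where $\operatorname{Im}\omega\ge c_0\operatorname{Im}x$ and $|\omega-c_0x|\le\sum_mN_m\alpha_m^2/\operatorname{Im}x$. So it has a fixed point. Next,
$$c_0\operatorname{Im}H(\omega)=(1-\chi(\omega))\operatorname{Im}\omega,\qquad\frac{H(\omega)-H(\omega')}{\omega-\omega'}=\frac1{c_0}-\sum_m\frac{N_m\alpha_m^2}{(\omega-\alpha_m)(\omega'-\alpha_m)}.\tag{10}$$
By the first identity, every solution has $\chi<1$. The second identity and Cauchy–Schwarz then give uniqueness.

*An approximate solution of (1).* Condition on the $z_i$ and $\ell_i$. By Hoeffding's inequality, $d_i\to d$ uniformly, almost surely. So Theorem 2 applies, and Lemma 2 holds with $O(1)$ constants. Put
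$$x=d\zeta-f(\kappa+1)+f(\kappa),\qquad\omega=\omega(x),\qquad g=-c_0/\omega,\qquad s=\omega/c_0-x .$$
Then $g\in\mathbb D$ and $\operatorname{Im}s\ge0$. We show that the constant pair $(g1_n,s1_n)$ solves (1) up to $o(1)$.

Since $f$ is smooth, the harmonic coefficients of $f$, $f'$ and $f''$ decay faster than any power of $m$. Define the continuous kernel
$$\gamma(z,z')=-\sum_m\frac{N_m\alpha_m^2}{\omega-\alpha_m}P_m(z^Tz'/\kappa).$$
It satisfies $\gamma(z,z)=s$. Its eigenvalues $\gamma_m=-\alpha_m^2/(\omega-\alpha_m)$ satisfy $\gamma_m+\frac g{c_0}\alpha_m(\gamma_m-\alpha_m)=0$.

Let $\Lambda=\operatorname{diag}(\ell_i)$. On the eigenspace $E=\pm1$, the matrix $p\mathcal AT\mathcal A$ acts as the $n\times n$ matrix $X_\pm$ that solves
$$X_\pm+\frac gpA(I\pm\sqrt t\Lambda)(X_\pm-A)=0 .$$
Here $A_{ij}=f'(z_i^Tz_j)+O(1/p)$ for $i\neq j$, and $A_{ii}=O(1)$. By Hoeffding's inequality, $\{\gamma(z_i,z_j)\}$ solves this equation up to a uniform $o(1)$ in each entry, almost surely.

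The inverse of $I+\frac gpA(I\pm\sqrt t\Lambda)$ has the form $I-p^{-1}AT_\pm$ with $\|T_\pm\|=O(1)$. It is bounded on $\ell^\infty$, because the rows of $A/p$ have norm $O(n^{-1/2})$. Hence, uniformly in $i$ and $j$,
$$p(\mathcal AT\mathcal A)_{ij}=\gamma(z_i,z_j)\Pi+o(1).\tag{11}$$

The blocks $(\mathcal A-\mathcal AT\mathcal A)_{ij}\mu_j$ of $(I-\mathcal AT)\mathcal N$ are therefore $O(1/p)$. So the second term of $\Xi$ contributes $O(1/p)$ to $\operatorname{tr}C_i\Xi_{ii}$, and $\operatorname{tr}C_i\Xi_{ii}=s+o(1)$.

Next, (11) and a Taylor expansion of $\bar K$ give, in operator norm,
$$R^{-1}=g^{-1}I+\Big\{f+\frac{f''}{2p}\Big\}+\frac1p\Lambda\Big\{\delta(f'-\gamma)+\frac t2f''\Big\}\Lambda+o(1),\tag{12}$$
where $f,f',f''$ are evaluated at $z_i^Tz_j$, and $\gamma$ at $(z_i,z_j)$. Truncate all harmonic expansions at degree $n^{1/(10r)}$. This changes (12) by $o(1)$ and leaves $N=O(n^{1/10})$ orthonormal harmonics $\varphi_a$, with $\sum_a\varphi_a^2\equiv N$.

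Put $U_1=n^{-1/2}\{\varphi_a(z_i)\}$ and $U_2=\Lambda U_1$. By Hoeffding's inequality, the Gram matrix of $[U_1,U_2]$ is
$$I+O\big(N^2\sqrt{\log n/n}\big)=I+o(1).$$
The rows of $[U_1,U_2]$ have squared norm $2N/n$. So the projector on its range has diagonal entries $o(1)$.

Orthonormalize $U_2$ against $U_1$, which changes it by $o(1)$. Up to $o(1)$, the matrix (12) is then block diagonal, with three blocks:

- a block on the range of $U_1$;
- a diagonal block on the new $U_2$, with entry $-\psi_m(\omega)/c_0$ for each harmonic of degree $m$;
- the block $g^{-1}I$ on the orthogonal complement.

Since $\|R\|\le2/\eta$, inversion preserves the $o(1)$ error. Thus $R_{ii}=g+o(1)$ uniformly, and the pair solves (1) up to $o(1)$. Also $u^TRu\to-c_0/\psi_m(\omega)$ for the vector $u$ of assertion 2.

Lemma 2 and Theorem 2 now give the convergence of both Stieltjes transforms. Both limits are equivalent to $-1/x$ as $x\to\mathrm i\infty$, so the limiting measures have mass one. This proves assertions 1 and 2.

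*The atoms.* The rational function $\psi_m$ has only real zeros, and $\psi_m'\ge1$ at each of them. Suppose there is an atom of mass $a>0$ at $\rho$, and put $\omega_\varepsilon=\omega(\rho+\mathrm i\varepsilon)$. Then $\psi_m(\omega_\varepsilon)/(\mathrm i\varepsilon)\to c_0/a$. Along a subsequence, $\omega_\varepsilon$ tends to a zero $\omega_0$, and
$$\operatorname{Im}\omega_\varepsilon/\varepsilon\to c_0/(a\psi_m'(\omega_0)).$$
The first identity in (10) and Fatou's lemma give $\chi(\omega_0)\le1-a\psi_m'(\omega_0)<1$. The second identity and Cauchy–Schwarz give $H(\omega_0)=\rho$.

Conversely, let $\psi_m(\omega_0)=0$ and $\chi(\omega_0)<1$. By (10) and dominated convergence,
$$H(\omega_0+\mathrm iy)=H(\omega_0)+\mathrm iy\,(1-\chi(\omega_0))/c_0+o(y),\qquad y\downarrow0.$$
This curve approaches $\rho=H(\omega_0)$ nontangentially in $\mathbb C^+$. Evaluating the Stieltjes transform along it gives the stated mass.

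If also $\omega_0\ne0$, then $H$ is analytic near $\omega_0$, with $H'(\omega_0)>0$. So $-c_0/\omega(x)$ extends analytically across $\rho$ and is real on the real axis there. Hence $\rho$ is outside the support of the bulk. ∎

### E. Proof of Theorem 4

The only zero of $\psi_0$ is $\omega_0=t\beta_0/2$. We first express $\beta_0$ in terms of the $\alpha_m$.

With $a=(r-2)/2$, the classical Gegenbauer polynomials satisfy [16]
$$N_mP_m=\frac{m+a}a\,C_m^{(a)},\qquad(C_m^{(a)})'=2\sum_{j=m-1,\,m-3,\dots}(j+a)\,C_j^{(a)} .$$
The case $r=2$ is the limit $a\to0$. Hence $N_m\mathbb EP_m'(\xi)$ equals $2m+r-2$ for odd $m$, and $0$ for even $m$. Differentiating $f'(\kappa\xi)=\sum_mN_m\alpha_mP_m(\xi)$ and taking expectations gives
$$\kappa\beta_0=\sum_{m\ \mathrm{odd}}(2m+r-2)\,\alpha_m .\tag{13}$$

Let $I_r=\sum_{m\ \mathrm{odd}}(2m+r-2)^2/N_m$. Since $N_m\asymp m^{r-2}$, this sum is finite exactly when $r\ge6$. The density of $\xi$ is proportional to $(1-\xi^2)^{(r-3)/2}$. For $r\ge6$, integration by parts and Parseval's identity identify $I_r$ with its Fisher information:
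$$I_r=\mathbb E\,\frac{(r-3)^2\xi^2}{(1-\xi^2)^2}=\frac{(r-2)(r-3)}{r-5}.$$
By Cauchy–Schwarz, $S\le\sqrt{I_r/c_0}$. This is the stated bound on $t_*$.

*Impossibility.* Let $r\ge6$ and $c_0r\ge1$. If $f$ is affine on $[-\kappa,\kappa]$, then $\psi_0(\omega)=\omega$. The limiting spectral measure at $\ell/\sqrt n$ is then the bulk itself, so $f$ does not detect the classes.

Otherwise, suppose that this measure has an atom, so that $\chi(\omega_0)<1$. Since $N_m\ge r$ for $m\ge1$, we have $\chi(0)=c_0\sum_{\alpha_m\ne0}N_m\ge1$. Thus $\omega_0\ne0$.

Put $v_m=\alpha_m/(\omega_0-\alpha_m)$. Then $c_0\sum_mN_mv_m^2<1$, so $|v_m|<1$ for $m\ge1$. By (13),
$$\frac{2\kappa}t=\sum_{m\ \mathrm{odd}}(2m+r-2)\frac{v_m}{1+v_m}<S .$$
For the last inequality, replace the negative $v_m$ by zero and then slightly increase $v_1$. Hence $t>t_*$.

For $t\le t_*$, the limiting law therefore has no atom. The distribution functions of the spectral measures then converge uniformly. Their largest jump, which is $\max_{\hat u}|\hat u^T\ell|^2/n$, tends to zero.

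*Construction of an atom.* Suppose that a finitely supported sequence $v_m\ge0$, indexed by odd $m$, satisfies
$$c_0\sum_mN_mv_m^2<1,\qquad\sum_m(2m+r-2)\frac{v_m}{1+v_m}\ge\frac{2\kappa}t .$$
Scale it down until the second relation is an equality. Define a polynomial $f'$ by $\alpha_m=v_m/(1+v_m)$ for odd $m$, and $\alpha_m=0$ otherwise. Choose $f(0)$ so that $d>0$. By (13), $\omega_0=1$, and $\chi(1)=c_0\sum_mN_mv_m^2<1$. Theorem 3 gives an atom outside the bulk.

Such a sequence exists when $t>t_*$, by the definition of $S$. For $r\le5$, take $v_m$ proportional to $(2m+r-2)/N_m$ for odd $m\le m_0$, normalized by $\sum_mN_mv_m^2=\frac12\min(1,1/c_0)$. Then $v_m\le1$. Since $I_r=\infty$, the second sum tends to infinity with $m_0$.

For $f(x)=1+x^2$, the only nonzero $\alpha_m$ is $\alpha_1=2\kappa/r$, and $\omega_0=t$. So $\chi(\omega_0)=c_0r\alpha_1^2/(t-\alpha_1)^2$, which is below one under the condition of assertion 2.

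*From an atom to an eigenvector.* It remains to show that, for polynomial $f$, only boundedly many eigenvalues of $\mathcal L$ lie near a point $\rho$ outside the bulk. One of their eigenvectors then carries a fixed fraction of the atom.

By Theorem 1, $K$ is the sum of a matrix of bounded rank, a constant multiple of $I_n$, a term $o(1)$, and
$$K_0=\sum_a\alpha_{\deg\varphi_a}D_aW^TWD_a,\qquad D_a=\operatorname{diag}(\varphi_a(z_i)),$$
where the sum is finite. Diagonalize $E$. Up to padding by zeros and a convergent scalar factor, $K_0$ is a fixed polynomial in one GOE matrix of size $n+p-r$ and in diagonal matrices. These are the $D_a$, the two class projectors, and the projectors on $E=\pm1$.

Almost surely, the joint empirical law of their diagonal entries converges, and all entries lie in the compact support of the limit. This family is therefore strongly convergent: the normalized traces and the norms of its polynomials converge to those of the limit.

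By [24, Section 4.2], the real analogue of [25], a strongly convergent deterministic family remains almost surely strongly convergent when an independent GOE matrix is added to it. In particular, the spectrum of a self-adjoint polynomial eventually lies in any neighborhood of the support of its limiting law. Apply this to $K_0+cI_n$, with $c$ large enough to separate it from the padding. It follows that $K_0$ has no outliers.

By Weyl's inequalities, $K$ has boundedly many eigenvalues away from its limiting support. Finally, $D/(nd)=I+o(1)$. By Ostrowski's theorem, the ordered eigenvalues of $d\,nL$ are those of $K$ multiplied by factors $1+o(1)$. So the same bound holds for $\mathcal L$ near $\rho$. ∎

## V. CONCLUDING REMARKS

With strong signals, the noise in a kernel Laplacian is shaped by $f'$ over the whole range of the expected inner products. This has a direct consequence for kernel design. The values $f'(0)$ and $f''(0)$ can be chosen independently, but their averages over a nuisance factor are tied together by (13). That constraint produces the threshold of Theorem 4.

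We have not treated non-Gaussian noise, the resolvent of the empirically centered kernel under strong signals, or the optimal threshold for nuisance factors that are not spherical.

## VI. REFERENCES

[1] U. von Luxburg, "A tutorial on spectral clustering," *Statistics and Computing*, vol. 17, 2007.

[2] U. von Luxburg, M. Belkin, and O. Bousquet, "Consistency of spectral clustering," *Ann. Statist.*, vol. 36, 2008.

[3] N. El Karoui, "The spectrum of kernel random matrices," *Ann. Statist.*, vol. 38, 2010.

[4] R. Couillet and F. Benaych-Georges, "Kernel spectral clustering of large dimensional data," *Electron. J. Statist.*, vol. 10, 2016.

[5] H. Tiomoko Ali, A. Kammoun, and R. Couillet, "Random matrix asymptotics of inner product kernel spectral clustering," in *Proc. ICASSP*, 2018.

[6] M. E. A. Seddik, M. Tamaazousti, and R. Couillet, "Kernel random matrices of large concentrated data: the example of GAN-generated images," in *Proc. ICASSP*, 2019.

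[7] A. Kammoun and R. Couillet, "Covariance discriminative power of kernel clustering methods," *Electron. J. Statist.*, vol. 17, 2023.

[8] Y. M. Lu and H.-T. Yau, "An equivalence principle for the spectrum of random inner-product kernel matrices with polynomial scalings," arXiv:2205.06308.

[9] C. Kaushik, J. Romberg, and V. Muthukumar, "A general technique for approximating high-dimensional empirical kernel matrices," arXiv:2511.03892.

[10] C. Cranston, Z. Wang, T. Kemp, and M. W. Mahoney, "Eigen-spike emergence and quadratic equivalents for conjugate kernels on nonlinearly separable data," arXiv:2605.29669.

[11] N. El Karoui, "On information plus noise kernel random matrices," *Ann. Statist.*, vol. 38, 2010.

[12] A. A. Amini and Z. S. Razaee, "Concentration of kernel matrices with application to kernel spectral clustering," *Ann. Statist.*, vol. 49, 2021.

[13] X. Ding and H.-T. Wu, "Impact of signal-to-noise ratio and bandwidth on graph Laplacian spectrum from high-dimensional noisy point cloud," arXiv:2011.10725.

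[14] R. Couillet, F. Chatelain, and N. Le Bihan, "Two-way kernel matrix puncturing: towards resource-efficient PCA and spectral clustering," arXiv:2102.12293.

[15] L. Benigni and Z. Zaklani, "Hadamard product of independent random sample covariance matrices with correlation structure," arXiv:2601.08041.

[16] F. Dai and Y. Xu, *Approximation Theory and Harmonic Analysis on Spheres and Balls*, Springer, 2013.

[17] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math. 1206, Springer, 1986.

[18] W. Hachem, P. Loubaton, and J. Najim, "Deterministic equivalents for certain functionals of large random matrices," *Ann. Appl. Probab.*, vol. 17, 2007.

[19] F. Benaych-Georges and R. Couillet, "Spectral analysis of the Gram matrix of mixture models," arXiv:1510.03463.

[20] J. W. Helton, R. Rashidi Far, and R. Speicher, "Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints," *Int. Math. Res. Not.*, 2007.

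[21] L. Pastur and M. Shcherbina, *Eigenvalue Distribution of Large Random Matrices*, AMS, 2011.

[22] C. J. Earle and R. S. Hamilton, "A fixed point theorem for holomorphic mappings," in *Global Analysis*, Proc. Sympos. Pure Math. XVI, AMS, 1970.

[23] P. Biane, "On the free convolution with a semi-circular distribution," *Indiana Univ. Math. J.*, vol. 46, 1997.

[24] Z. Fan, Y. Sun, and Z. Wang, "Principal components in linear mixed models with general bulk," *Ann. Statist.*, vol. 49, 2021; arXiv:1903.09592.

[25] C. Male, "The norm of polynomials in large random and deterministic matrices," *Probab. Theory Related Fields*, vol. 154, 2012.
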